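# Constant Depth Suffices: Transformers Learn Variable-Order Markov Chains In Context with Optimal Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trained transformers with two to four layers predict variable-order Markov chains (VOMCs) almost as well as context-tree weighting (CTW). The known constructions for maximum order $D$ need either $D+2$ layers or exponentially many heads. We prove that the depth need not grow with $D$. For $S$ contexts, $A$ symbols and window length $N$, a four-layer transformer of size $\mathrm{poly}(D,\log N)$ attains the minimax redundancy $\frac{A-1}{2}S\log(N/S)$, including its leading constant. No mixing, stationarity or separation assumption is used, and for polylogarithmic $D$ the number $S$ may be as large as $N/(\log N)^{\omega(1)}$. More generally, with $L+2$ layers the cost of not knowing the tree is $O(L\min\{D,\log N\}^{1/L}+\log\log N)$ per context. Five layers give regret $O(D^2S\log N)$ on every individual sequence. Finally, under the CTW prior, two layers that use only suffix counts stay within a cumulative divergence from CTW that does not grow with $N$. This proves an asymptotic form of a conjecture of Zhou, Tian and Diggavi.

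## 1 INTRODUCTION

Markov sources are a standard test case for in-context learning (ICL), because the best possible predictor is known. When the order is fixed, learning amounts to counting, and two or three attention layers do this at any order (Edelman et al., 2024; Rajaraman et al., 2024; Ekbote et al., 2025). In a variable-order Markov chain (VOMC), the learner must also discover which suffixes matter. The Bayesian solution is context-tree weighting (CTW) (Willems et al., 1995), a recursion through all $D$ levels of the suffix tree.

Zhou et al. (2026) found that trained two-layer transformers follow CTW closely, and that the gains from more layers level off at about four. Their exact construction, however, uses $D+2$ layers. They also describe a two-layer alternative with about $A^D$ heads, which they reject as unrealistic, and they conjecture that the counts along the current suffix are enough for a good approximation. This leaves a basic question open: *can a transformer of constant depth and polynomial size learn an unknown context tree at the optimal rate?*

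We show that it can. A useful regime to keep in mind is $D=\Theta(\log N)$. There our networks have polylogarithmic size while the tree may have $N^{\Omega(1)}$ leaves, so no position can store the tree.

The networks do not simulate the CTW recursion. They predict with a tree that only grows. The excess loss of such a predictor is, up to small terms, the evidence that each split had accumulated before it was made. The task is therefore to make the true splits early and to make few false ones. We achieve this by pooling evidence over blocks of heights $b,b^2,\dots$, with one attention layer per scale.

**Main Contributions.**

1. With $L+2$ layers, a transformer loses only $O(L\min\{D,\log N\}^{1/L}+\log\log N)$ nats per context against a predictor that is told the tree (Theorem 1). Four layers are minimax optimal to first order (Corollary 2).
2. With five layers, logarithmic regret against all context trees holds on every sequence (Theorem 3).
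3. With two layers and suffix counts alone, the redundancy is $O(S(D+\log N)\log N)$ for every VOMC, and the Bayesian gap to CTW is bounded independently of $N$ (Theorem 4).

These results concern what transformers can represent. We do not analyze gradient training.

**Notation:** The alphabet $\mathcal A$ has size $A\ge2$. We assume $N\ge16$ and $1\le D\le N$. Logarithms are natural and $y_+=\max(y,0)$. The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $A$.

## 2 PRELIMINARIES

**Variable-order Markov Chains.** The input is $x_{1-D}^N$, where $x_{1-D}^0$ is an arbitrary fixed initial context. A *node* is a string of length at most $D$, and the children of $s$ are the strings $qs$, $q\in\mathcal A$. A node counts as its own ancestor and descendant. *Sample* $t\ge1$ consists of the symbol $x_t$ and the *path* $s_{t,l}=x_{t-l}^{t-1}$, $0\le l\le D$. Let $I_s(t)$ be the set of samples $j\le t$ whose path contains $s$.

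We identify a tree with its set $T$ of internal nodes, which is an ancestor-closed set of nodes of depth less than $D$. Its leaf set $\mathcal L(T)$ has $S=1+(A-1)|T|$ elements. A VOMC $P_{T,\theta}$ assigns a distribution $\theta_s$ to each leaf, and draws $x_t$ from $\theta_s$ for the leaf $s$ on path $t$. Zero probabilities are allowed.

**Universal Prediction.** Let $I$ be a set of samples with symbol counts $n_I(a)$ and empirical distribution $\hat p_I$. Its maximum log-likelihood and its Krichevsky–Trofimov (KT) predictor are
$$M(I)=\sum_a n_I(a)\log\hat p_I(a),\qquad p_I(a)=\frac{n_I(a)+1/2}{|I|+A/2}.$$
For any partition $\{I_j\}$ of $I$,
$$\sum_jM(I_j)-M(I)=\sum_j|I_j|\,\mathrm{KL}(\hat p_{I_j}\|\hat p_I)\ge0. \tag{1}$$
Let $\ell^e(I)$ be the log-probability that sequential KT prediction assigns to $I$, and put $\Delta(I)=M(I)-\ell^e(I)\ge0$. Stirling's formula gives (Krichevsky and Trofimov, 1981)
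$$\Big|\Delta(I)-\tfrac{A-1}{2}\log|I|\Big|\le C\quad\text{for }I\ne\emptyset. \tag{2}$$

A predictor outputs distributions $Q_t=Q(\cdot\mid x_{1-D}^{t-1})$, and we write $Q(x_1^n)=\prod_{t\le n}Q_t(x_t)$. Its *redundancy* is
$$R_n(Q;T,\theta)=\mathbb E\log\frac{P_{T,\theta}(x_1^n)}{Q(x_1^n)}.$$
The *tree oracle* $P_T$ knows $T$ and runs KT at each leaf, so that $\log P_T(x_1^n)=\sum_{s\in\mathcal L(T)}\ell^e(I_s(n))$. By (2) and concavity,
$$R_n(P_T;T,\theta)\le\tfrac{A-1}{2}S\log(1+n/S)+CS. \tag{3}$$

A *tree prior* $\pi$ draws $T$ from any distribution and then draws the $\theta_s$ independently from $\mathrm{Dir}(\frac12,\dots,\frac12)$. Let $P_\pi$ be its Bayes predictor. For the branching prior used in the experiments of Zhou et al., $P_\pi$ is CTW. The *Bayes gap*
$$\mathrm{Gap}_n(Q;\pi)=\sum_{t\le n}\mathbb E\,\mathrm{KL}\big(P_\pi(\cdot\mid x_{1-D}^{t-1})\,\|\,Q_t\big)$$
is the excess cumulative cross-entropy of $Q$ over $P_\pi$. Given $T$, the sequence has law $P_T$. Hence
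$$\mathrm{Gap}_n(Q;\pi)=\mathbb E\log\frac{P_T}{Q}-I(T;x_1^n)\le\mathbb E\log\frac{P_T}{Q}. \tag{4}$$

**Transformers.** A layer consists of causal multi-head softmax attention followed by a position-wise feed-forward (FF) ReLU network, both with residual connections. The input at position $t$ is the one-hot symbol and $(1,t,t^2)$. The readout is linear, followed by a softmax.

We call a transformer *compact* if:

- it has $O(D)$ heads per layer;
- its embedding dimension and FF size are $\mathrm{poly}(D,\log N)$;
- its weights are rationals with $O(\log N)$ bits.

Depth counts attention layers, and an FF network may have several hidden layers. Zhou et al. instead use one hidden layer of unrestricted width. Our results hold in that convention too, with the same heads and embedding dimension, because each FF network sees only finitely many inputs.

## 3 IN-CONTEXT LEARNING OF VOMCS AT CONSTANT DEPTH

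**Learning the Tree.** The main theorem bounds the cost of not knowing $T$.

**Theorem 1.** *Let $L\ge1$, $1\le S_0\le N$, and $H=\min\{D,\log(eND^2/S_0)\}$. There is a compact transformer with at most $L+2$ layers whose predictor $Q$ satisfies the following. For every VOMC of order at most $D$, with any number $S$ of leaves, and every $n\le N$,*
$$\mathbb E\log\frac{P_T(x_1^n)}{Q(x_1^n)}\le CS\big(LH^{1/L}+\log\log N\big)+CS_0 .$$

With $S_0=1$, one network serves all tree sizes and $H\le\min\{D,1+3\log N\}$. The first term of the cost per context is of order $H$ with three layers and $\sqrt H$ with four.

**Corollary 2.**

*(i) For $S_0=1$ and every tree prior,*
$$\mathrm{Gap}_n(Q;\pi)\le C\,\mathbb E[S]\,(LH^{1/L}+\log\log N)\quad\text{for all }n\le N.$$

*(ii) Let $S\le\min\{N,A^D\}$ be a possible number of leaves. Let $R^*$ be the minimax value of $R_N$ over VOMCs with order at most $D$ and at most $S$ leaves, where the minimum is over all predictors. Then*
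$$R^*\ge\tfrac{A-1}{2}S\log(N/S)-CS\log\log N .$$
*On the same class, a compact four-layer transformer has redundancy at most*
$$\tfrac{A-1}{2}S\log(N/S)+CS\Big(\sqrt{\log(eND^2/S)}+\log\log N\Big).$$
*Its worst-case redundancy is therefore $(1+o(1))R^*$ whenever $\log(N/S)\gg\log\log N+\sqrt{\log D}$.*

**Arbitrary Sequences.** CTW has a guarantee for every sequence, whether or not a VOMC produced it. Constant depth retains this guarantee up to a factor $O(D^2)$ on the scale $S\log N$.

**Theorem 3.** *There is a compact five-layer transformer such that, for every sequence, every $n\le N$, and every tree $T$ with $S$ leaves,*
$$\log\frac{\max_\theta P_{T,\theta}(x_1^n)}{Q(x_1^n)}\le CD^2S\log N .$$

Taking expectations gives, for an arbitrary law $P$ of $x_1^n$,
$$\mathrm{KL}(P\|Q)\le\min_{T,\theta}\big\{\mathrm{KL}(P\|P_{T,\theta})+CD^2|\mathcal L(T)|\log N\big\}.$$

**Two Layers.** The last theorem concerns the architecture in the conjecture of Zhou et al.

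**Theorem 4.** *There is a compact two-layer transformer whose prediction depends only on the symbol counts following the $D+1$ current suffixes, and which satisfies the following for all $n\le N$.*

*(i) For every VOMC, $R_n(Q;T,\theta)\le CS\,(D+\log(n+1))\log(n+1)$.*

*(ii) For every tree prior, $\mathrm{Gap}_n(Q;\pi)\le C_{A,D}$, where $C_{A,D}$ does not depend on $n$ or $N$.*

The redundancy of CTW itself grows like $\log n$, so (ii) makes two layers asymptotically Bayes optimal. The constant $C_{A,D}$ is not explicit and may be large.

## 4 THE CONSTRUCTIONS

### 4.1 Attention as Matched Sums

We describe the networks as *matching programs*. Each position $0\le t\le N$ starts with $t$, with path $t+1$, and (if $t\ge1$) with sample $t$.

In one *round*, each position computes a query string, a key string and an integer vector for each of $O(D)$ heads. Position $t$ then receives, for each head, the sum of the vectors of those positions $1\le j\le t$ whose key equals its query. After the last round it outputs the logits of $Q_{t+1}$. Local computations are Boolean circuits of size $\mathrm{poly}(D,\log N)$, and vector entries are bounded by $\mathrm{poly}(N)$.

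**Lemma 5.** *A matching program with $r\le\mathrm{poly}(D,\log N)$ rounds is computed exactly by a compact transformer with $r+1$ layers.*

The proof is in Appendix B.1. We compute logits to within $1/N$. This changes any cumulative loss by at most $2$, which we absorb into $C$.

### 4.2 A Tree That Only Grows

The evidence for splitting a node $s$ of depth less than $D$ is
$$\Gamma_s(t)=\sum_qM(I_{qs}(t))-M(I_s(t))\ge0 .$$
The program uses an integer $\gamma_s(t)\in[\Gamma_s(t)-2,\Gamma_s(t)]$, computed from the counts of the children of $s$.

Put $b=\max\{2,\lceil H^{1/L}\rceil\}$. Then decrease $L$, if possible, to the least positive integer with $b^L\ge H$, so that $b^{L-1}\le D$. Set
$$W=2^{A+1}\log_2(2N),\qquad c_0=\lceil4(A+1)\log W\rceil,\qquad c=\lceil4\log(4eA^2)\rceil .$$

**Pooling Evidence.** For nodes of depth less than $D$, define
$$X^0_v(t)=(\gamma_v(t)-c_0)_+,\qquad X^{k+1}_v(t)=\sum_u\big(X^k_u(t)-cb^{k+1}\big)_+ . \tag{5}$$
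The sum is over descendants $u$ of $v$ with $|u|-|v|\in\{0,b^k,\dots,(b-1)b^k\}$. Thus $X_v^k$ is the evidence in the block of height $b^k$ below $v$, less a charge for locating it.

**Opening Nodes.** Fix an *offset* $o\in\{0,\dots,b^{L-1}-1\}$. The *rank* $\rho(u)$ is the largest $k\le L-1$ such that $b^k$ divides $|u|+o$.

- A node $u$ *fires* at the first time $t$ with $X_u^{\rho(u)}(t)>cb^{\rho(u)+1}$.
- It then permanently *certifies* its ancestors up to, but not including, its nearest ancestor of larger rank. If there is no such ancestor, it certifies all its ancestors.
- A node is *open* once all its ancestors, itself included, are certified.

The nodes that are open after sample $t$ form a tree $O_t$. These trees increase with $t$, starting from $O_0=\emptyset$.

**Prediction.** Let $m_{t,l}$ and $p_{t,l}$ be the size and the KT predictor of $I_{s_{t,l}}(t-1)$. Let $k_t$ be the depth of the leaf of $O_{t-1}$ on path $t$. With $\delta=1/\lceil1+\log N\rceil$, define
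$$Q^o_t(a)=(1-\varepsilon_t)\,p_{t,k_t}(a)+\frac{\varepsilon_t}{A},\qquad \varepsilon_t=\delta\sum_{l>k_t}\frac{(2A)^{k_t-l}}{m_{t,l}+1}\le\frac13 . \tag{6}$$
Without the uniform term, the sample that triggers a split could cost $\log N$ nats, which would spoil the leading constant. The output $Q_t$ is the average of $Q_t^o$ over all offsets.

Three lemmas give Theorem 1. Fix $n$ and $o$. Let $\sigma_s\in\{0,\dots,n\}$ be the last time at which $s$ is not open, and write $w(U)=\sum_{s\in U}b^{\rho(s)+1}$.

**Lemma 6 (loss is unused evidence).** *For every sequence and every tree $U\supseteq O_n$,*
$$\log\frac{P_U(x_1^n)}{Q^o(x_1^n)}\le2\sum_{s\in U}\Gamma_s(\sigma_s)+C(|U|+1)\log\log N .$$

**Lemma 7 (little evidence is unused).** *For every sequence and every tree $U$,*
$$\sum_{s\in U}\Gamma_s(\sigma_s)\le(c_0+2)|U|+2c\,w(U).$$

**Lemma 8 (false splits are rare).** *Under every VOMC $P_{T,\theta}$ with $S$ leaves,*
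$$\mathbb E\,w(O_n\setminus T)\le C(S+S_0)/\log N .$$

The lemmas and the theorem are proved in Appendix B.3.

### 4.3 Individual Sequences

An adversary can cause many false splits. To do so, it must create regions where the data are better compressed than $T$ allows. The next predictor recovers enough of that gain to pay for the splits.

Fix an integer $\lambda=O(\log N)$ with $\lambda\ge\Delta(I)+\log N+3$ whenever $|I|\le N$. Put $K=2A\lambda D(D+1)$. Whenever $\gamma_s(t)>K$, open $s$ and all its ancestors permanently. Again write $O_t$ for the open tree, and let $v_t$ be the leaf of $O_{t-1}$ on path $t$. For a descendant $u$ of $v$, define the *piece*
$$J_{v,u}=\{t\le n:\ v_t=v\text{ and path }t\text{ contains }u\}.$$

1. The base predictor $\bar Q$ runs a fresh KT predictor on each piece $J_{v,v}$.
2. For $0\le l\le D$, the predictor $Q^{(l)}$ treats each piece $J_{v,u}$ with $|u|=l$ separately. There it is the Bayes mixture of $\bar Q$, with prior $1-1/N$, and a fresh KT predictor for the piece, with prior $1/N$. When $|v_t|>l$ it follows $\bar Q$.
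3. The output $Q_t$ is the average of $Q_t^{(0)},\dots,Q_t^{(D)}$.

Theorem 3 is proved in Appendix B.5.

### 4.4 Two-Layer Transformers

Let $\hat p_{t,l}$ be the empirical distribution of $I_{s_{t,l}}(t-1)$. Put $\tau_t=C_1(D+\log(t+1))$, where $C_1$ is a large constant depending on $A$. Call a depth $k$ *admissible* if no longer suffix contradicts it:
$$m_{t,l}\,\mathrm{KL}(\hat p_{t,l}\|p_{t,k})\le\tau_t\quad\text{for all }l>k. \tag{7}$$
The left side is $0$ when $m_{t,l}=0$, and the tests may be evaluated with additive error $1$. The output is $p_{t,k}$ for the least admissible $k$.

One round, with keys $s_{t,l}$, queries $s_{t+1,l}$ and one-hot symbols as values, supplies all the counts. Theorem 4 is proved in Appendix B.6.

## 5 CONCLUSION

Learning an unknown context tree does not require one layer for each of its levels. Four layers are minimax optimal to first order, five give a guarantee on every sequence, and two are asymptotically Bayes optimal. The rapid decrease of $H^{1/L}$ is consistent with the diminishing returns from depth seen in experiments. We do not prove that this tradeoff, or the factor $D^2$ in Theorem 3, is necessary. It also remains open whether two layers attain the sharp constant uniformly over sources, and whether gradient training finds predictors like these.

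# Supplementary Materials

## A Related Work

The closest work is Zhou et al. (2026), and our first two layers follow their suffix-copying and counting layers. Rajaraman et al. (2024) and Ekbote et al. (2025) obtain constant depth for a known order. Deora et al. (2025) study the choice among orders and collect order-$k$ statistics with $A^k$ heads. D'Angelo et al. (2026) show that soft attention in two layers interpolates between orders. Grau-Moya et al. (2024) and Feder and Urbanke (2026) compare trained networks with Bayes predictors experimentally. We know of no earlier sharp redundancy bound for unknown context trees at constant depth and polynomial size.

Predicting with a selected tree goes back to Rissanen (1983). Weinberger et al. (1995) proved that such a code is asymptotically optimal for a fixed ergodic source, and Theorem 4(ii) is in the same spirit. Garivier and Leonardi (2011) and Belloni and Oliveira (2017) give finite-sample results on tree selection, and Kontoyiannis (2022) gives finite-sample bounds for CTW. Rule (7) is an instance of the method of Lepski (1990).

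Several other ingredients are borrowed. Thresholding local gains and then closing under ancestors appears in Binev et al. (2005). Pooling coefficients to avoid a logarithmic price is the idea of block thresholding (Cai, 1999). Averaging over offsets is the shifting technique of Hochbaum and Maass (1985). The mixtures on pieces are specialists in the sense of Freund et al. (1997). Counting against a reference position is due to Weiss et al. (2021), and the view of layers as communication rounds is developed by Sanford et al. (2024). The new parts are the multiscale opening rule, its analysis without mixing, and the argument that pays for false splits on individual sequences.

## B Proofs of the Theorems

### B.1 Matching Programs

*Proof of Lemma 5.* In the first layer, head $i\le D$ at position $t$ gives position $j$ the score $-\beta(j-t+i)^2$. This score is bilinear in the positional encodings. For a large enough $\beta=O(\log N)$, the head returns the one-hot vector of $x_{t-i}$, whenever that symbol exists, to within $1/4$. The FF network rounds it exactly and extracts the bits of the integer $t$.

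For each later round, encode keys and queries as $\pm1$ vectors. Using one extra coordinate, arrange the following scores:

- a position $j\ge1$ has score $0$ if its key matches, and at most $-2\beta$ otherwise;
- position $0$ has score $0$;
- negative positions have score $-2\beta$.

Give position $0$ the value $(1,\mathbf 0)$, and give position $j\ge1$ the value $(0,\mathbf v_j)$. If there are $m$ matches, the head returns $(1,\sum\mathbf v_j)/(m+1)$, summed over the matches, with error at most $\mathrm{poly}(N)e^{-2\beta}$.

Each ideal coordinate $y$ is a rational with denominator at most $N+1$. Put $\eta=2^{-p}/(2N+2)$. Then $y+\eta$ is at distance at least $\eta$ from every multiple of $2^{-p}$. Choose $\beta$ so that the error is below $\eta/2$. A comparison with a known margin is computed exactly by two ReLUs, so successive comparisons give the binary digits of $y$ down to $2^{-p}$.

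For a suitable $p=O(\log N)$, a Boolean circuit recovers $m$ and the sum from these digits. ReLUs compute Boolean gates exactly. All results are written to fresh coordinates of the residual stream. ∎

### B.2 A Deviation Bound

We use the standard *stream representation*. Take disjoint sets of depth-$D$ nodes, each lying below a single leaf of $T$. The VOMC can be generated by reading the successive symbols for each set from its own i.i.d. stream, with the streams independent. The same holds conditionally on the past, starting from any time that is determined by earlier symbols.

**Lemma 9.** *Let $\hat p_m$ be the empirical distribution of the first $m$ terms of an i.i.d. sequence with law $\theta$. Then*
$$\mathbb E\max_{m\le t}\exp\big(\tfrac m4\mathrm{KL}(\hat p_m\|\theta)\big)\le2^{A+1}\log_2(2t).$$

*Proof.* Agrawal (2020) proves that $\mathbb E\exp(ym\,\mathrm{KL}(\hat p_m\|\theta))\le(1-y)^{-(A-1)}$ for $0\le y<1$.

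The sequence $\hat p_m$ is a reverse martingale. For fixed $j$, the sequence $Y_m=\exp(\frac j4\mathrm{KL}(\hat p_m\|\theta))$ is therefore a reverse submartingale. For $j\le m<2j$, the quantity in the lemma is at most $Y_m^2$. Doob's inequality gives
$$\mathbb E\max_{j\le m<2j}Y_m^2\le4\,\mathbb EY_j^2\le2^{A+1}.$$
Sum over the powers of two $j\le t$. ∎

For a distribution $\theta$, write
$$Z_\theta(I)=|I|\,\mathrm{KL}(\hat p_I\|\theta)=M(I)-\sum_{t\in I}\log\theta(x_t).$$
This is nonnegative, and by (1) it is subadditive on disjoint sets. When its terms are finite,
$$\Gamma_s(t)=\sum_qZ_\theta(I_{qs}(t))-Z_\theta(I_s(t)). \tag{8}$$

### B.3 Proof of Theorem 1

*Proof of Lemma 6.* Put $G_s(t)=\sum_q\ell^e(I_{qs}(t))-\ell^e(I_s(t))$. Some child of $s$ holds at least a fraction $1/A$ of its samples. So (2) and $\Delta\ge0$ give $G_s\le\Gamma_s+C$.

Let $k_t'\ge k_t$ be the depth of the leaf of $O_t$ on path $t$. At time $t$, the quantity $G_{s_{t,l}}$ increases by $\log(p_{t,l+1}(x_t)/p_{t,l}(x_t))$, and $G_s$ is unchanged off the path. Hence
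$$\sum_{t\le n}\log p_{t,k'_t}(x_t)=\ell^e(I_{()}(n))+\sum_{s\in O_n}\big(G_s(n)-G_s(\sigma_s)\big).$$
Also $\log P_U=\ell^e(I_{()}(n))+\sum_{s\in U}G_s(n)$, and $\sigma_s=n$ for $s\notin O_n$. Subtracting,
$$\log P_U-\sum_{t\le n}\log p_{t,k_t'}(x_t)=\sum_{s\in U}G_s(\sigma_s)\le\sum_{s\in U}\Gamma_s(\sigma_s)+C|U|. \tag{9}$$
It remains to sum $e_t=\log\big(p_{t,k'_t}(x_t)/Q^o_t(x_t)\big)$.

*Steps with $k'_t=k_t$.* Here $e_t\le-\log(1-\varepsilon_t)\le2\varepsilon_t$. At most $A|O_n|+1$ nodes are ever leaves of the open tree. Each has at most $A^r$ descendants at distance $r$. For each descendant, the terms $1/(m_{t,l}+1)$ sum over time to at most $1+\log N\le1/\delta$. Therefore $\sum_t\varepsilon_t\le A|O_n|+1$.

*Steps with $r=k'_t-k_t\ge1$.* Put $a=x_t$, $v=s_{t,k_t}$ and $u=s_{t,k'_t}$, and use the counts at time $t-1$. Suppose $u$ has $m$ samples, of which $j$ equal $a$. Let
$$g=\sum_{l=k_t}^{k_t'-1}\Gamma_{s_{t,l}}(t-1).$$
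This is the left side of (1) for a partition of $I_v$ that has $I_u$ as one part. So $g\ge m\,\mathrm{KL}(\hat p_u\|\hat p_v)$.

If $j\le g$, use $p_u(a)\le(j+1)/(m+1)$ and the uniform term in (6):
$$e_t\le\log(j+1)+r\log(2A)+\log(A/\delta)\le g+Cr\log\log N .$$

If $j>g$, write the divergence as a sum of the nonnegative terms $\varphi(x,y)=x\log(x/y)-x+y$ and keep only the term for $a$. This gives $g\ge j\log(\hat p_u(a)/\hat p_v(a))-j$, so $\hat p_u(a)\le e^2\hat p_v(a)$. Since $j\ge1$, we have $p_u(a)\le\frac32\hat p_u(a)$ and $p_v(a)\ge\hat p_v(a)/(1+A/2)$. Hence $e_t\le C$.

The $r$ nodes that appear in $g$ open at time $t$, so they have $\sigma_s=t-1$. Each node opens only once. These steps therefore contribute at most $\sum_{s\in O_n}\Gamma_s(\sigma_s)+C|O_n|\log\log N$. Adding (9) proves the lemma. ∎

*Proof of Lemma 7.* Let $U_k=\{u\in U:\rho(u)\ge k\}$ and $Y_k=\sum_{u\in U_k}X_u^k(\sigma_u)$, so that $Y_L=0$. We claim that
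$$Y_k\le Y_{k+1}+cb^{k+1}|U_k|\qquad(0\le k<L). \tag{10}$$

Take $u\in U_k$ whose excess $X^k_u(\sigma_u)-cb^{k+1}$ is positive. If $\rho(u)>k$, put $v=u$. If $\rho(u)=k$, then $u$ has fired by time $\sigma_u$ but is not open. So $u$ has a nearest ancestor $v$ of larger rank, and $v$ is not open at time $\sigma_u$. Ancestors open no later than their descendants, so $\sigma_v=\sigma_u$.

In both cases $v\in U_{k+1}$, and $|u|-|v|$ is a multiple of $b^k$ smaller than $b^{k+1}$. The excess of $u$ is thus one of the summands of $X^{k+1}_v(\sigma_v)$ in (5). Different nodes $u$ give different summands, which proves (10).

Summing (10) over $k$ gives $Y_0\le2c\,w(U)$. Finally, $\Gamma_s\le X_s^0+c_0+2$. ∎

*Proof of Lemma 8.* We first show that, for $u\notin T$ and $y\ge0$,
$$\mathbb P\big(\exists t\le N:X_u^k(t)>y\big)\le\frac CW\,e^{-y/4}\;\mathbb P(I_u(N)\ne\emptyset). \tag{11}$$

*Step 1: witnesses.* Suppose $X^k_u(t)>0$. Then there are a connected set $V$ with top node $u$, lying at distance less than $b^k$ from $u$, and a nonempty $F\subseteq V$ such that
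$$X_u^k(t)\le\sum_{s\in F}(\Gamma_s(t)-c_0)-c(|V|-1).$$
For $k=0$ take $F=V=\{u\}$. For $k\ge1$, take the union of the witnesses of the positive summands in (5), and join each of them to $u$ by a path. These witnesses are disjoint. Each path has length less than $b^k$, so it is paid for by the $cb^k$ subtracted from its summand.

*Step 2: one witness.* All samples through $u$ have the same conditional law, say $\theta$. For each child $z$ of a node of $F$, let $J_z$ consist of the samples through $z$ that pass through no descendant of $z$ in $F$. Subadditivity gives
$$Z_\theta(I_z)\le Z_\theta(J_z)+\sum_{s'}Z_\theta(I_{s'}),$$
where $s'$ runs over the topmost descendants of $z$ in $F$. Each $s'\in F$ occurs for at most one $z$. Summing (8) over $F$, we obtain at every time
$$\sum_{s\in F}\Gamma_s\le\sum_zZ_\theta(J_z).$$

The $A|F|$ sets $J_z$ correspond to fixed disjoint sets of depth-$D$ nodes. Condition on the past at the first time a path contains $u$, before that sample's symbol is drawn. The stream representation, Lemma 9 and Markov's inequality bound the conditional probability that $\sum_F\Gamma_s$ exceeds $y'$ at some time $t\le N$ by $W^{A|F|}e^{-y'/4}$.

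*Step 3: all witnesses.* There are at most $(eA)^i$ sets $V$ of size $i$, and at most $2^i$ choices of $F$ for each. Take $y'=y+c_0|F|+c(i-1)$. By the choice of $c_0$ and $c$, the total conditional probability is at most
$$W^{-1}e^{-y/4}\sum_{i\ge1}(2eA)^i(4eA^2)^{-(i-1)}\le CW^{-1}e^{-y/4}.$$
This proves (11). In particular, with $B=b^{j+1}$, a node $u\notin T$ of rank $j$ fires with probability at most $CW^{-1}(4eA^2)^{-B}\,\mathbb P(I_u(N)\neq\emptyset)$.

*Step 4: charging each false node to one firing.* Let $v\in O_n\setminus T$, and let $s$ be the leaf of $T$ that is an ancestor of $v$. Let $z$ be the deepest node of maximal rank on the path from $s$ to $v$. Some descendant $u\notin T$ of $z$ has fired and certified $z$. Put $j=\rho(u)$ and $B=b^{j+1}$. No node on the paths from $s$ to $v$ and from $s$ to $u$ has rank above $j$. In particular, $v$ contributes at most $B$ to $w$.

If $j<L-1$, both paths have fewer than $B$ nodes. Given $s$, there are then at most $A^B$ choices for each of $u$ and $v$. The expected total weight of such nodes $v$ is at most
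$$\frac{CS}{W}\sum_{B\ge2}BA^{2B}(4eA^2)^{-B}\le\frac{CS}{W}.$$

If $j=L-1$, then $B=b^L\ge H$. No node after $z$ on the path to $v$ has rank $L-1$, so $v$ is at distance less than $B$ below $z$. Since $z$ is an ancestor of $u$, each $u$ accounts for at most $DA^B$ nodes $v$. At most $\min\{A^D,ND\}$ nodes of depth less than $D$ are ever visited. The expected total weight is therefore at most
$$\frac CW\min\{A^D,ND\}\cdot DBA^B(4eA^2)^{-B}.$$
If $B\ge D$, this is at most $C/W$. Otherwise $B\ge\log(eND^2/S_0)$, and it is at most $CW^{-1}ND^2e^{-B}\le CS_0/W$. ∎

*Proof of Theorem 1.* Put $U=T\cup O_n$. At most $A|O_n\setminus T|$ leaves of $U$ are not leaves of $T$. So (1) and (2) give $\log(P_T/P_U)\le C|O_n\setminus T|\log N$. Lemmas 6 and 7 now yield, for every sequence,
$$\log\frac{P_T}{Q^o}\le Cw(T)+CS\log\log N+Cw(O_n\setminus T)\log N .$$
By Lemma 8, the last term has expectation at most $C(S+S_0)$.

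A given node has rank at least $k$ for a fraction $b^{-k}$ of the offsets. The average of $w(T)$ over the offsets is therefore at most $Lb|T|$. By concavity, $\log Q$ is at least the average of the $\log Q^o$. Finally, $Lb$ is at most $2LH^{1/L}$, evaluated at the original value of $L$. This proves the bound.

It remains to give a program with $L+1$ rounds.

- **Round 1.** Head $l<D$ uses $s_{t,l}$ as both key and query, and the one-hot vector of $(x_{t-l-1},x_t)$ as value. Position $t$ obtains the child counts along its path at time $t$. Subtracting its own value gives them at time $t-1$. So it knows $X^0$ along its path at both times.
- **Round $k+2$, for $0\le k\le L-2$.** Keys and queries are unchanged. The value at head $l$ is $X_v^{k+1}(t)-X_v^{k+1}(t-1)$ for $v=s_{t,l}$. Position $t$ can compute this, because only the summands of (5) on its own path change. The matched sum telescopes to $X^{k+1}_v(t)$, and subtracting the position's own value gives $X^{k+1}_v(t-1)$.
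- **Round $L+1$.** Head $l\le D$ has key $s_{t,l}$ and query $s_{t+1,l}$. The value consists of the one-hot vector of $x_t$ and, for each offset, a bit recording whether $s_{t,l}$ is certified by a node on path $t$ that is above its firing threshold at time $t$.

A node can fire only when the current path contains it, and that path contains every node it certifies. So the last round tells position $t$ which nodes of path $t+1$ are certified, together with their counts. This determines (6) for each of the at most $D$ offsets. Lemma 5 completes the proof. ∎

### B.4 Proof of Corollary 2

Part (i) follows from (4). For the upper bound in (ii), take $L=2$ and $S_0=S$ in Theorem 1 and add (3), noting that $S\log(1+N/S)$ increases with $S$.

The lower bound is a standard mutual information argument. Choose a tree with $S$ leaves and depth at most $d=\lceil\log_AS\rceil$, and put $\eta=1/(2d+2)$. Draw the $\theta_s$ independently and uniformly from the distributions with $\max_a|\theta_s(a)-1/A|\le\eta/A$.

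Given any past, each string of length at most $d$ has probability at least $(1-\eta)^dA^{-d}\ge1/(2AS)$. Cut the sequence into blocks of length $d+1$ and consider the last sample of each block. This shows that the number of visits to a given leaf dominates a binomial variable with mean $\mu=\lfloor N/(d+1)\rfloor/(2AS)$.

If $\mu<4$, then $N/S\le C\log N$ and the claim is trivial. Otherwise, by Chebyshev's inequality, the leaf has fewer than $\mu/2$ visits with probability at most $4/\mu$. The empirical distribution of its first $\lceil\mu/2\rceil$ symbols, with an arbitrary estimate if there are fewer, has mean squared error at most $C/\mu$. The Gaussian maximum-entropy bound gives
$$I(\theta_s;x_1^N)\ge(A-1)\log\eta+\tfrac{A-1}{2}\log\mu-C\ge\tfrac{A-1}{2}\log(N/S)-C\log\log N .$$
Since the $\theta_s$ are independent, $R^*\ge I(\theta;x_1^N)\ge\sum_sI(\theta_s;x_1^N)$. ∎

### B.5 Proof of Theorem 3

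Fix the sequence, $n$ and $T$. Put $M_T=\sum_{s\in\mathcal L(T)}M(I_s(n))$, which is the maximum log-likelihood of $T$, and put $U=T\cup O_n$. Let $t_s$ be the opening time of $s$, with $t_s=n$ if $s\notin O_n$.

Let $F$ be the set of nodes of $O_n\setminus T$ that have no child in $O_n$. Every node of $O_n\setminus T$ is an ancestor of a node of $F$, so
$$|U|\le|T|+D|F|. \tag{12}$$

*Step 1: the base predictor.* At most $A|U|+1$ of the pieces $J_{v,v}$ are nonempty. Hence
$$\log\bar Q\ge\sum_vM(J_{v,v})-\lambda(A|U|+1).$$
For each leaf of $T$, merge the pieces $J_{v,v}$ with $v$ a descendant of that leaf. By (1), this does not increase the sum. For each $v\in T\cup\mathcal L(T)$, the resulting set is
$$I_v(e_v)\setminus I_v(t_{\mathrm{parent}(v)}).$$
Here $e_v=t_v$ for $v\in T$, $e_v=n$ for leaves, and the parent time of the root is $0$.

By (1) again, $M$ of this set is at least $M(I_v(e_v))-M(I_v(t_{\mathrm{parent}(v)}))$. These differences sum to $M_T-\sum_{s\in T}\Gamma_s(t_s)$.

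Adding one sample lowers $M$ by an amount between $0$ and $1+\log N$. Since $s$ is not open at time $t_s-1$, we get $\Gamma_s(t_s)\le K+3+\log N\le K+\lambda$. Thus
$$\log\bar Q\ge M_T-(K+\lambda)|T|-\lambda(A|U|+1). \tag{13}$$

*Step 2: false splits imply a better partition.* Let $\Pi$ consist of the pieces $J_{v,u}$ with $u\in\mathcal L(U)$. These pieces partition the samples, and $|\Pi|\le(D+1)(A|U|+1)$. Each piece lies below a single leaf of $T$. Taking $\theta$ to be the maximum-likelihood parameter of that leaf,
$$\sum_{J\in\Pi}M(J)-M_T=\sum_{J\in\Pi}Z_\theta(J).$$

A node $s\in F$ was opened by its own test, so $\Gamma_s(t_s)>K$. Each child $qs$ is a leaf of $U$, and $I_{qs}(t_s)$ is the union of the pieces $J_{v,qs}$ with $v\ne qs$. By subadditivity and (8), the pieces belonging to the children of $s$ contribute at least $K$ to the last sum. Different nodes of $F$ use different pieces. Therefore
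$$\sum_{J\in\Pi}M(J)\ge M_T+K|F|. \tag{14}$$

*Step 3: the mixtures recover part of this gain.* Write $\bar Q(J)=\prod_{t\in J}\bar Q_t(x_t)$. On a piece $J=J_{v,u}$ with $|u|=l$, the predictions of $Q^{(l)}$ multiply to $(1-1/N)\bar Q(J)+e^{\ell^e(J)}/N$. At most $N$ such pieces are nonempty, so
$$\log Q^{(l)}\ge\log\bar Q-2+\sum_{J=J_{v,u},\,|u|=l}\big(M(J)-\log\bar Q(J)-\lambda\big)_+ .$$
Put $\alpha=1/(D+1)$. Average over $l$, use concavity, and keep only the pieces in $\Pi$:
$$\log Q\ge(1-\alpha)\log\bar Q+\alpha\sum_{J\in\Pi}M(J)-\alpha\lambda|\Pi|-2 .$$
Substituting (13) and (14),
$$M_T-\log Q\le(K+\lambda)|T|+2\lambda(A|U|+1)-\alpha K|F|+2 .$$
Since $\alpha K=2A\lambda D$, the terms in $|F|$ cancel after applying (12). What remains is at most $CD^2S\log N$.

*Step 4: the program.* There are four rounds.

1. Compute the $\gamma_s(t)$ along path $t$, as in Appendix B.3.
2. For each node on paths $t$ and $t+1$, sum the bits indicating that a sample through it had a descendant of it with $\gamma>K$ on its path. This gives $v_{t+1}$ and, after removing the position's own bits, $v_t$.
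3. Sum the one-hot symbols with keys $(v_t,s_{t,l})$ and queries $(v_t,s_{t,l})$ and $(v_{t+1},s_{t+1,l})$. This gives the KT predictors of the pieces, and hence $\bar Q$, at times $t$ and $t+1$. For time $t$, the position removes its own symbol.
4. With the same keys, sum the log-likelihood ratios of the piece predictor to $\bar Q$. This gives the mixture weights at time $t+1$.

In the last round, each term is rounded to a multiple of $N^{-2}$. This changes the log-odds of each mixture by at most $1/N$, and the total loss by at most $1$. Lemma 5 gives five layers. ∎

### B.6 Proof of Theorem 4

At time $t$, let $s$ be the true leaf, $d=|s|$, and let $k$ be the selected depth. We drop the subscript $t$ from $m_{t,l}$, $p_{t,l}$ and $\hat p_{t,l}$.

*The true depth is admissible.* Let $\mathcal E_t$ be the following event: for every leaf $s'$ and every descendant $u$ of $s'$, the quantity $Z_{\theta_{s'}}$ is at most $\tau_t/3$ on both $I_u(t-1)$ and $I_{s'}(t-1)\setminus I_u(t-1)$. There are at most $2A^{D+1}$ such sets. Lemma 9 gives $\mathbb P(\mathcal E_t^c)\le(t+1)^{-3}$ when $C_1$ is large.

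On $\mathcal E_t$, (1) gives $m_l\,\mathrm{KL}(\hat p_l\|\hat p_d)\le2\tau_t/3$ for all $l>d$. Replacing $\hat p_d$ by $p_d$ adds at most $m_l\log(1+A/(2m_d))\le A/2$. So $d$ is admissible and $k\le d$.

*Proof of (i).* All KT probabilities at time $t$ are at least $1/(2t+A)$. The events $\mathcal E_t^c$ therefore contribute $O(1)$ in total to $R_n=\sum_t\mathbb E\,\mathrm{KL}(\theta_s\|p_k)$.

Work on $\mathcal E_t$. Put $m=m_d$ and $h^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. The distribution $p_d$ is a mixture of $\hat p_d$ and the uniform distribution, with weight $A/(2m+A)$ on the latter. We obtain
$$\mathrm{KL}(p_d\|p_k)\le\frac{C\tau_t}{m+1},\qquad h^2(\theta_s,p_d)\le\frac{C\tau_t}{m+1}. \tag{15}$$
The first bound follows from (7) and convexity. The second follows from $\mathcal E_t$, the triangle inequality for $h$, and $h^2\le\min\{\mathrm{KL},\|\cdot\|_1\}$.

The function $\varphi(x,y)=x\log(x/y)-x+y$ is within absolute constant factors of
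$$(\sqrt x-\sqrt y)^2\big(1+(\log(x/y))_+\big).$$
Indeed, their ratio is a positive continuous function of $x/y$ with positive limits at $0$, $1$ and $\infty$.

Let $\xi=\max_a\theta_s(a)/p_d(a)\ge1$, and put $(x,z,y)=(\theta_s(a),p_d(a),p_k(a))$.

- If $z\le4y$, then $x/y\le4\xi$. So $\varphi(x,y)\le C\xi\,[(\sqrt x-\sqrt z)^2+\varphi(z,y)]$.
- If $z>4y$, then $(\sqrt x-\sqrt y)^2\le\xi z\le4\xi(\sqrt z-\sqrt y)^2$ and $x/y\le\xi z/y$. So $\varphi(x,y)\le C\xi^2\varphi(z,y)$.

Summing over $a$ and using (15),
$$\mathrm{KL}(\theta_s\|p_k)\le\frac{C\xi^2\tau_n}{m+1}.$$

At the $(m+1)$-st visit to $s$, the variable $\xi$ is a function $\xi_{s,m}$ of the first $m$ symbols in the stream of $s$. For $j\sim\mathrm{Bin}(m,x)$ with $x>0$,
$$\mathbb E\frac1{(2j+1)^2}\le\mathbb E\frac{2}{(j+1)(j+2)}\le\frac{2}{(m+1)(m+2)x^2}.$$
Hence $\mathbb E\,\xi_{s,m}^2\le C$. Summing over the leaves and over $m<n$ gives $R_n\le CS\tau_n\log(n+1)$.

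*Proof of (ii).* In this part, constants $C'$ may depend on $A$ and $D$. The oracle $P_T$ predicts with $p_d$, so (4) gives
$$\mathrm{Gap}_n\le\sum_t\mathbb E\big[\mathrm{KL}(\theta_s\|p_k)\,\mathbf 1\{k\ne d\}\big]. \tag{16}$$
There are finitely many trees, so we may fix $T$.

When all entries of $\theta$ are positive, the chain has a unique stationary law, and this law is rational in $\theta$. Fix a symbol $a_0$, and let $\mu_v$ be the stationary probability of $a_0$ given the suffix $v$. Let $\kappa$ be the minimum of all the entries $\theta_s(a)$ and of the numbers $|\theta_s(a_0)-\mu_v|$, where $v$ is a proper ancestor of a leaf $s$.

Each difference $\theta_s(a_0)-\mu_v$ is a nonzero rational function. To see this, make all other leaves uniform and take $\theta_s(a_0)\ne1/A$. For a nonzero polynomial $f$ of degree at most $r$ on a convex body, the set $\{|f|\le y\}$ has volume $O_f(y^{1/r})$ (Carbery and Wright, 2001). The denominators here are bounded, and the Dirichlet density lies in $L^{3/2}$. Hölder's inequality therefore gives
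$$\mathbb P(\kappa\le y)\le C'y^{\zeta}\quad\text{for some }\zeta=\zeta(A,D)>0. \tag{17}$$

Consider the times $t_0\le t<2t_0$, where $t_0$ is a large power of two, and put $y=t_0^{-1/(8D+16)}$. By (i) and (17), parameters with $\kappa\le y$ contribute at most $C'y^\zeta\log^2t_0$ to (16).

Now suppose $\kappa>y$. All $(D+1)$-step transition probabilities of the chain $x_{t-D}^t$ are at least $\kappa^{D+1}\ge t_0^{-1/8}$. The Poisson equation for any indicator function thus has a solution bounded by $(D+1)t_0^{1/8}$. Apply Azuma's inequality, as in Glynn and Ormoneit (2002). Except with probability $C'\exp(-t_0^{1/4}/C')$, all strings of length at most $D+1$ have empirical frequency within $t_0^{-1/4}$ of their stationary probability.

Every node has stationary probability at least $\kappa^D\ge t_0^{-1/8}$. So on this event all conditional frequencies are accurate to $O(t_0^{-1/8})=o(\kappa)$. For each $l<d$ we then have $|\hat p_d(a_0)-p_l(a_0)|\ge\kappa/2$ and $m_d\ge t_0\kappa^D/4$. Pinsker's inequality gives
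$$m_d\,\mathrm{KL}(\hat p_d\|p_l)\ge t_0\kappa^{D+2}/8\ge t_0^{7/8}/8>\tau_t+1 .$$
No depth smaller than $d$ is admissible. Together with $\mathcal E_t$, this shows that $k=d$ except with probability $C't_0^{-3}$. These parameters contribute at most $C't_0^{-2}\log t_0$ to (16).

Both contributions are summable over the powers of two $t_0$, and the finitely many small values of $t$ contribute at most $C'$. ∎
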